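\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\DeclareMathOperator{\pos}{pos}
\newcommand{\f}{\mathtt{f}}
\newcommand{\DRCF}{$(\mu,\pi)$-DRCF}
\newcommand{\DRCWD}{$(\mu,\pi,\f)$-DRCWD}

\title{DiRe Committees: A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DiRe committee meets lower bounds on diversity, given by $\mu$ candidate
attributes, and on representation, given by $\pi$ voter attributes. Relia
classified the complexity of finding a best such committee. For separable
positional rules, the problem is in P when $\mu\le2$ and $\pi=0$, and is NP-hard
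otherwise. For the class of monotone submodular rules, it is NP-hard for all
$\mu$ and $\pi$. We give a short proof of this classification, made of one flow
network and three reductions from vertex cover. The reductions add a single
candidate per candidate attribute where earlier proofs use blocks of dummy
candidates and a case analysis on the parity of $\mu$. The submodular case is
witnessed by every Chamberlin--Courant rule whose second score exceeds its third,
including the Borda version. In all our hard instances, every lower bound is 1,
the attributes are distinct partitions with at least two classes, and each voter
population has a unique winning committee.
\end{abstract}

\section{Introduction}

A committee may have to answer to both sides of an election. A university
senate, for instance, may need a member from every department, and also a member
whom the students would have chosen. The first requirement concerns attributes of
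the candidates, and the second concerns attributes of the voters.
Relia~\cite{relia2021} combined the two in the DiRe (diverse and representative)
committee model. The main theorem of that paper classifies the complexity of
winner determination by the number $\mu$ of candidate attributes, the number
$\pi$ of voter attributes, and the type of voting rule.

Most of the length of the known proofs~\cite{relia2021,relia2022} goes into
producing exactly $\mu$ attributes that are nontrivial and different from one
another. This is done by embedding a cubic graph in a $\mu$-regular one, with
separate constructions for odd and even $\mu$. Regularity can be avoided
altogether. An attribute that separates one new candidate from everybody else is
nontrivial, differs from the other attributes, and has no effect except to use up
one seat.

The other difficulty is to make a voter population elect a prescribed committee.
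Giving the whole population one ranking works for $k$-Borda, but under plurality
it leaves all seats except one to tie-breaking. There is a profile that works for
all separable positional rules at once.

\begin{example}
Suppose that $\{a,b\}$ should be elected from $\{a,b,c,d\}$. Take six voters with
the rankings
\[
abcd,\quad acdb,\quad adbc,\qquad bacd,\quad bcda,\quad bdac.
\]
Let $s_1\ge s_2\ge s_3\ge s_4$ be positional scores that are not all equal, and
put $\sigma=s_2+s_3+s_4<3s_1$. Then $a$ and $b$ each score $3s_1+\sigma$, while
$c$ and $d$ each score only $2\sigma$.
\end{example}

\paragraph{Contributions.}
We use these two devices to reprove the whole classification
(Theorem~\ref{thm:main}). Each of our three reductions treats all of its values
of $\mu$ and $\pi$ with one construction. The only outside facts we need are the
NP-hardness of vertex cover on cubic graphs and the polynomial-time solvability
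of minimum-cost circulation. The proof also gives slightly more than the
original: unit lower bounds and distinct nontrivial attributes are obtained
together in every hard case, and no reduction depends on tie-breaking. We do not
revisit the approximation, parameterized, or empirical results
of~\cite{relia2021}.

\section{Related Work}

\paragraph{Unconstrained Multiwinner Elections.}
The Chamberlin--Courant rule~\cite{cc} is NP-hard with approval
scores~\cite{prz} and with Borda scores~\cite{lb}. Skowron, Faliszewski, and
Lang~\cite{sfl} reduce from vertex cover on cubic graphs for approval-based
generalizations of the rule, and use the common vertex degree to compute the
target score. We use the same counting idea in Theorem~\ref{thm:cc}.

\paragraph{Constrained Multiwinner Elections.}
Bredereck \emph{et al.}~\cite{bfils} show that separable scores can be optimized
efficiently under interval constraints on two laminar families of groups, and
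obtain hardness for three attributes from 3-dimensional matching. Celis
\emph{et al.}~\cite{chv} give a polynomial-time algorithm for plurality scores
when each candidate is in at most two groups. They also prove that feasibility is
NP-hard when a candidate may be in three or more groups, which need not form
partitions. Our Lemma~\ref{lem:flow} is a special case of the algorithmic result
of~\cite{bfils}, and we include the standard flow argument for completeness.

\paragraph{DiRe Committees.}
The closest works are Relia's paper~\cite{relia2021} and its
sequel~\cite{relia2022}. In some cases, the first uses attributes with a single
class, and it asks for proofs that avoid them. The sequel gives such proofs for
separable rules. It has four constructions ($\mu=1$, $\mu=2$, odd $\mu\ge3$, and
even $\mu\ge4$), all with some lower bounds greater than~1. From~\cite{relia2021}
we keep the choice of vertex cover, the encoding of an edge as a group, a
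population's committee, or the top of a ranking, and the padding of committees
with private dummy candidates. Cyclic shifts of a ranking are a standard way to
equalize scores and are used there too. A singleton group that forces a candidate
appears in the case $\mu=1$ of~\cite{relia2022}; our point is that one such group
per attribute makes the regular gadgets of both papers unnecessary.

\paragraph{Edge Subdivision.}
The effect of subdividing an edge twice on the size of a vertex cover is due to
Poljak~\cite{poljak}. Alouf-Heffetz \emph{et al.}~\cite{abett} combine this
operation with edge colorings for a different voting problem.

\section{Preliminaries and Notation}

\paragraph{Multiwinner Elections.}
An election $(C,V)$ has $m$ candidates and $n$ voters. Each voter $v$ ranks all
of $C$, and $\pos_v(c)\in[m]=\{1,\dots,m\}$ is the place of $c$ in that ranking,
with 1 the best. A \emph{committee} is a subset of $C$ of a given size $k\in[m]$.

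\paragraph{Candidate Groups.}
Each of the $\mu$ candidate attributes is a partition of $C$ into nonempty
\emph{groups}. We write $\mathcal G$ for the collection of the groups of all
attributes.

\paragraph{Voter Populations.}
Each of the $\pi$ voter attributes is a partition of $V$ into nonempty
\emph{populations}, and $\mathcal P$ is the collection of all of them. For each
$P\in\mathcal P$, the input includes a committee $W_P$, called the winning
committee of $P$.

\paragraph{Multiwinner Voting Rules.}
As in~\cite{relia2021}, rules are built from positional scores. For each $m\ge2$,
a rule has rational scores $s_1\ge\dots\ge s_m\ge0$ with $s_1>s_m$, computable in
time polynomial in $m$.

\begin{definition}
The \textbf{separable rule} and the \textbf{Chamberlin--Courant (CC) rule} with
these scores give a committee $W$ the respective values
\[
\f(W)=\sum_{v\in V}\sum_{c\in W}s_{\pos_v(c)}
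\qquad\text{and}\qquad
\f(W)=\sum_{v\in V}\max_{c\in W}s_{\pos_v(c)}.
\]
\end{definition}

With $\f(\emptyset)=0$, both functions are monotone and submodular. The Borda
scores $s_i=m-i$ give $k$-Borda and $\beta$-CC. By a \emph{CC rule with
$s_2>s_3$} we mean one that satisfies this inequality for every $m\ge3$.

\section{DiRe Committee Model}

An instance consists of an election, a size $k$, the attributes, the committees
$W_P$, and integer lower bounds $1\le l^D_G\le\min(k,|G|)$ for $G\in\mathcal G$
and $1\le l^R_P\le k$ for $P\in\mathcal P$.

\begin{definition}[\cite{relia2021}]
A committee $W$ is a \textbf{DiRe committee} if
\[
|W\cap G|\ge l^D_G\ \text{ for all }G\in\mathcal G
\qquad\text{and}\qquad
|W\cap W_P|\ge l^R_P\ \text{ for all }P\in\mathcal P.
\]
The feasibility problem \DRCF{} asks whether a DiRe committee exists. The winner
determination problem \DRCWD{} asks for a DiRe committee that maximizes $\f$, if
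there is one. Its decision version asks whether some DiRe committee has
$\f(W)\ge\theta$ for a given $\theta$.
\end{definition}

Taking $\theta=0$ shows that hardness of \DRCF{} implies hardness of \DRCWD{} on
the same instances. All our reductions produce instances of the following
restricted kind.

\begin{definition}
An instance is \textbf{proper} for the rule $\f$ if
\begin{itemize}
\item[(i)] every attribute has at least two classes;
\item[(ii)] no two attributes are the same partition;
\item[(iii)] every lower bound equals 1; and
\item[(iv)] each $W_P$ is the unique committee that maximizes $\f$ in the
election $(C,P)$.
\end{itemize}
\end{definition}

Conditions (i) and (ii) imply the two ``real-world stipulations''
of~\cite{relia2021,relia2022}. Condition (iv) says that $P$ elects $W_P$ however
ties are broken.

\section{Complexity Results}

\begin{theorem}[Classification]\label{thm:main}
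Fix integers $\mu,\pi\ge0$ and a rule $\f$.
\begin{enumerate}
\item If $\f$ is a CC rule with $s_2>s_3$, then \DRCWD{} is NP-hard.
\item If $\f$ is separable, $\mu\le2$, and $\pi=0$, then \DRCWD{} is solvable in
polynomial time.
\item If $\f$ is separable, $\mu\ge3$, and $\pi=0$, then \DRCWD{} is NP-hard.
\item If $\f$ is separable and $\pi\ge1$, then \DRCWD{} is NP-hard.
\end{enumerate}
The three hardness statements hold even on proper instances.
\end{theorem}

\begin{corollary}\label{cor:main}
For all $\mu,\pi\ge0$, DiRe committee winner determination is NP-hard for the
class of monotone submodular rules, and hence for the class of all rules.
\end{corollary}

Together these are Theorem~1 and Corollary~1 of~\cite{relia2021}. The claims
there about arbitrary and submodular rules must be read as claims about classes
of rules, since both classes contain the tractable case~(2). The proof
in~\cite{relia2021} establishes them with the CC rules that have $s_1=s_2>s_3$,
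and part~(1) covers all of those rules. Table~\ref{tab:map} shows where each case
is proved.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
Attributes & Separable rule & CC rule with $s_2>s_3$\\
\hline\hline
$\mu\le2$, $\pi=0$ & P (Lemma~\ref{lem:flow}) & NP-hard (Theorem~\ref{thm:cc})\\
\hline
$\mu\ge3$, $\pi=0$ & NP-hard (Theorem~\ref{thm:div}) & NP-hard (Theorem~\ref{thm:cc})\\
\hline
$\mu\ge0$, $\pi\ge1$ & NP-hard (Theorem~\ref{thm:rep}) & NP-hard (Theorem~\ref{thm:rep})\\
\hline
\end{tabular}
\caption{The cases of Theorem~\ref{thm:main}.}
\label{tab:map}
\end{table}

\subsection{Tractable Case}

We use the following standard fact~\cite[Chapters~11--12]{schrijver}. Given a
directed multigraph with integer lower and upper bounds and rational costs on its
arcs, one can in polynomial time find an integral circulation of minimum cost, or
determine that there is no circulation.

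\begin{lemma}\label{lem:flow}
If $\f$ is separable, $\mu\le2$, and $\pi=0$, then \DRCWD{} is solvable in
polynomial time.
\end{lemma}

\begin{proof}
Adding the attribute $\{C\}$ with lower bound 1 excludes no committee, so assume
$\mu=2$. Take a node for each group of each attribute, two further nodes $\alpha$
and $\omega$, and these arcs:
\begin{itemize}
\item $\alpha\to G$ for each group $G$ of the first attribute, and $G\to\omega$
for each group $G$ of the second, with bounds $[l^D_G,k]$ and cost 0;
\item for each candidate $c$, an arc from its first group to its second, with
bounds $[0,1]$ and cost $-\f(\{c\})$;
\item $\omega\to\alpha$, with bounds $[k,k]$ and cost 0.
\end{itemize}
In an integral circulation, let $W$ be the set of candidates whose arcs carry
flow. By conservation, the arc between $G$ and $\alpha$ or $\omega$ carries
$|W\cap G|$, and the arc $\omega\to\alpha$ carries $|W|$. The bounds thus say
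exactly that $W$ is a DiRe committee. Conversely, these values turn any DiRe
committee into a circulation. The cost is $-\f(W)$, so a cheapest circulation
gives a best DiRe committee.\footnote{To break ties lexicographically by a
priority order $c_1,\dots,c_m$, scale the candidates' scores to integer multiples
of $2^m$ and add $2^{m-j}$ to the score of $c_j$.}
\end{proof}

\subsection{Hardness Results}

\paragraph{NP-hard problem used.}
A \emph{vertex cover} of a graph is a set of vertices that meets every edge.
Given a cubic (3-regular) simple graph $H=(X,E)$ and an integer $t$, it is
NP-hard to decide whether $H$ has a vertex cover with at most $t$
vertices~\cite{ak}. The answer is no if $t\le1$ and yes if $t\ge|X|-1$, so we
assume $2\le t\le|X|-2$. Supersets of covers are covers, so we may ask for
exactly $t$ vertices. Each reduction below starts from $(H,t)$ and runs in time
polynomial in $|X|$, $\mu$, and $\pi$. \emph{All lower bounds are set to 1.}

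\paragraph{Anchors.}
Each reduction has a set $Z=\{z_1,\dots,z_\mu\}$ of new candidates, called
\emph{anchors}. The $i$th \emph{anchor attribute} has the two groups $\{z_i\}$
and $C\setminus\{z_i\}$. A committee with at least two members always meets the
second group, which gives the following.

\begin{observation}\label{obs:anchor}
If $m\ge3$ and $k\ge2$, the anchor attributes satisfy (i) and (ii), and a
committee meets all their groups if and only if it contains $Z$.
\end{observation}

\subsubsection{Hardness from diversity constraints}

We would like to make each edge a group. The groups of an attribute must be
disjoint, so we first arrange for the edges to split into three matchings.

\begin{theorem}\label{thm:div}
If $\mu\ge3$ and $\pi=0$, then \DRCF{} is NP-hard on proper instances, for any
rule.
\end{theorem}

\begin{proof}
Form $H'=(X',E')$ by replacing each edge $uv$ of $H$ with a path $u,a,b,v$
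through two new vertices. At each vertex of $X$, give the three incident edges
the colors $1,2,3$. A middle edge $ab$ touches only two other edges, so one of
the three colors is left for it. Each color class is now a matching.

Let $C=X'\cup Z$ and $k=t+|E|+\mu$, with any voters. Start from the anchor
attributes. For $i=1,2,3$, split each edge of color $i$ off the group
$C\setminus\{z_i\}$ and make it a group of its own in attribute $i$. In every
attribute $i$, what remains of the large group contains the $\mu-1\ge2$ other
anchors. So $\{z_i\}$ is the only singleton group of attribute $i$, and the
instance is proper. For the same reason, the DiRe committees are exactly the sets
$Z\cup Y'$, where $Y'$ is a vertex cover of $H'$ of size $t+|E|$. We check that
$H$ has a cover of size $t$ if and only if such a $Y'$ exists.

($\Rightarrow$) Let $Y$ be a cover of $H$ of size $t$. For each path $u,a,b,v$,
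add $b$ if $u\in Y$; otherwise $v\in Y$, and add $a$. The result covers $H'$ and
has size $t+|E|$.

($\Leftarrow$) On each path with both $a$ and $b$ in $Y'$, replace $a$ by $u$.
The set remains a cover and does not grow. It now has exactly one inner vertex of
each path, and hence at most $t$ vertices of $X$. On each path, the omitted inner
vertex forces its neighbor in $X$ into the cover. So these vertices of $X$
cover~$H$.
\end{proof}

\subsubsection{Hardness from representation constraints}

Here each edge becomes part of a population's winning committee. For a committee
$S$, define a profile $V(S)$ of $k(m-1)$ voters as follows. For each $x\in S$,
fix an order of $C\setminus\{x\}$. For each of the $m-1$ cyclic shifts of this
order, add a voter who ranks $x$ first and then follows the shift.

\begin{lemma}\label{lem:elect}
Let $k\le m-2$, and let $\f$ be separable or a CC rule with $s_2>s_3$. Then $S$
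is the unique committee that maximizes $\f$ in the election $(C,V(S))$.
\end{lemma}

\begin{proof}
Among the $m-1$ voters who rank $x$ first, every other candidate takes each of
the positions $2,\dots,m$ once.

Under a separable rule, these voters therefore give $(m-1)s_1$ to $x$ and
$\sigma=s_2+\dots+s_m<(m-1)s_1$ to each other candidate. In total, members of $S$
score $(m-1)s_1+(k-1)\sigma$, and all others score the smaller amount $k\sigma$.

Under a CC rule, $S$ receives the maximum score $s_1$ from every voter. Any other
committee omits some $x\in S$ and, as $k\le m-2$, some $y\ne x$. It receives at
most $s_3<s_1$ from the voter whose ranking begins with $x,y$.
\end{proof}

\begin{theorem}\label{thm:rep}
Let $\f$ be separable or a CC rule with $s_2>s_3$. If $\mu\ge0$ and $\pi\ge1$,
then \DRCF{} is NP-hard on instances that are proper for $\f$.
\end{theorem}

\begin{proof}
Let $k=t+\mu$. For each edge $e$, take a set $D_e$ of $k-2$ new dummy candidates,
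and put $S_e=e\cup D_e$. Let $C=X\cup Z\cup\bigcup_{e\in E}D_e$, with the anchor
attributes. Then $|S_e|=k$ and $m\ge|X|+\mu\ge k+2$.

For each edge $e$, take $\pi+1$ copies of the profile $V(S_e)$. Voter attribute
$j\in[\pi]$ has two populations for each $e$: the first $j$ copies, and the
remaining copies. Both have $W_P=S_e$. These partitions are distinct, and copying
a profile only scales the scores, so the instance is proper by
Lemma~\ref{lem:elect} and Observation~\ref{obs:anchor}. Its DiRe committees are
the committees that contain $Z$ and meet every $S_e$. We check that $H$ has a
cover of size $t$ if and only if there is such a committee.

($\Rightarrow$) If $Y$ is a cover of size $t$, then $Z\cup Y$ is a DiRe committee.

($\Leftarrow$) If $W$ is a DiRe committee, then $W\setminus Z$ has $t$ members
and meets every $S_e$. A dummy in $D_e$ belongs to no other set $S_{e'}$, so we
may replace it by an endpoint of $e$. Doing so for all dummies leaves a vertex
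cover of size at most $t$.
\end{proof}

\subsubsection{Hardness from a submodular scoring function}

\begin{theorem}\label{thm:cc}
Let $\f$ be a CC rule with $s_2>s_3$. If $\mu\ge0$ and $\pi=0$, then \DRCWD{} is
NP-hard on proper instances.
\end{theorem}

\begin{proof}
Let $C=X\cup Z$ and $k=t+\mu$, with the anchor attributes. For each edge $uv$,
take one voter whose ranking begins with $u,v$ and one whose ranking begins with
$v,u$. Complete the rankings arbitrarily. By Observation~\ref{obs:anchor}, the
instance is proper, and its DiRe committees are the sets $W=Z\cup Y$ with
$Y\subseteq X$ and $|Y|=t$.

Each vertex is the first choice of exactly three voters. So $3t$ voters have
their first choice in $Y$ and contribute $s_1$. Each of the other $3(|X|-t)$
voters contributes $s_2$ if $Y$ meets that voter's edge, and at most $s_3<s_2$
otherwise. Hence $\f(W)\ge3t\,s_1+3(|X|-t)\,s_2$ if and only if $Y$ is a vertex
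cover. Taking this bound as $\theta$ completes the reduction.
\end{proof}

All entries of Table~\ref{tab:map} are now established. This proves
Theorem~\ref{thm:main}, and Corollary~\ref{cor:main} follows from part~(1).

\section{Conclusion and Future Work}

\paragraph{Conclusion:}
The hard cases of the classification correspond to three ways of requiring that
an edge be covered: through a group, through a population's winning committee, or
through a voter's top two choices. The exact numbers of attributes play almost no
part. Each further candidate attribute takes one anchor, and each further voter
attribute takes one more copy of each profile $V(S_e)$.

\paragraph{Future Work:}
Theorem~\ref{thm:div} holds for every rule, but our other results on CC rules
assume $s_2>s_3$. Some assumption is needed when $\mu\le2$ and $\pi=0$, because
the CC rule with plurality scores is separable and falls under
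Lemma~\ref{lem:flow}. A classification of the nonseparable rules one by one,
which is asked for in~\cite{relia2021}, is not attempted here.

\end{document}
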